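# A SHORT PROOF OF THE CAPACITOR CHAIN TRANSPORT THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacitor Chain Field Matching (C²FM) rests on one result: in a periodic stack of alternately charged plates, the field lines move forward and carry the source distribution to the target. The existing proof computes the field on the plates, then delegates the transport to the theory of interaction fields and to earlier lemmas on electrostatic field lines. We give a direct proof that needs none of these. Forward motion follows by separating off the nearest plate. For the transport, we launch the lines from the middle plane, where the field is smooth, and apply one change-of-variables inequality twice. The argument covers all compactly supported probability measures. Separately, we show that the field-line map is well defined for every source with a density, which the original statement takes for granted.

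## 1 INTRODUCTION

Electrostatic generative models treat data as charge and move samples along field lines (Xu et al., 2022; 2023). Electrostatic Field Matching (Kolesov et al., 2025, EFM) uses a capacitor with one distribution on each plate. Interaction Field Matching (Manukhov et al., 2026, IFM) extends this to an axiomatically defined class of fields. Both allow lines to run backward or cross a plate, so their transport theorems concern stochastic maps.

C²FM (Anonymous, 2026) repeats the capacitor periodically, which removes such lines. Its transport theorem is nevertheless deduced from the IFM theorem and the EFM lemmas. Does the simpler geometry also admit a simpler proof?

It does. The delicate points of a field-line argument are the plates, where the field can be singular, and infinity, where lines can be lost. Starting between the plates lets a single integral estimate handle both.

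This note makes three **contributions**:

- We prove forward orientation without evaluating the field on a charged plate (§3.1).
- We prove the transport theorem from the change-of-variables formula, the divergence theorem and Fatou's lemma, citing no result on field lines or transport (§3.1).
- As a supplement, we show that almost every point of a source with a density emits exactly one line transversal to the plate (§3.2).

## 2 BACKGROUND

We fix notation in §2.1 and describe the existing proof in §2.2.

### 2.1 Electrostatics of the Chain

Throughout, $D\ge1$, $L>0$, and $\mathbb P,\mathbb Q$ are compactly supported Borel probability measures on $\mathbb R^D$. A unit charge at the origin of $\mathbb R^{D+1}$ has the field

$$\mathbf K(\widetilde{\mathbf x})=\frac{\widetilde{\mathbf x}}{S_D\|\widetilde{\mathbf x}\|^{D+1}},\qquad \widetilde{\mathbf x}=(\mathbf x,z),$$

where $S_D$ is the area of the unit sphere in $\mathbb R^{D+1}$. This field is locally integrable. Away from the origin it is harmonic and divergence-free. For $z>0$, twice its axial component is the Cauchy probability density

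$$k_z(\mathbf x)=\frac{2z}{S_D(\|\mathbf x\|^2+z^2)^{(D+1)/2}}=z^{-D}k_1(\mathbf x/z).$$

Plate $j\in\mathbb Z$ lies at height $jL$. It carries the charge $\sigma_j=\mathbb P$ for even $j$ and $\sigma_j=-\mathbb Q$ for odd $j$. The plate fields and the chain field are

$$\mathbf F_j(\mathbf x,z)=\int\mathbf K(\mathbf x-\mathbf x',z-jL)\,d\sigma_j(\mathbf x'),\qquad 
\mathbf E=(\mathbf E_x,E_z)=\lim_{C\to\infty}\sum_{j=-2C}^{2C+1}\mathbf F_j. \tag{1}$$

We write $\Omega=\mathbb R^D\times(0,L)$ for the slab, and set $\rho=2E_z$ and $\rho_z=\rho(\cdot,z)$.

### 2.2 Capacitor Chain Field Matching (C²FM)

The main theorem of Anonymous (2026, Theorems 3.1 and 3.2) has two parts. First, $E_z>0$ in $\Omega$, and forward lines are confined to the slab. Second, $T_\#\mathbb P=\mathbb Q$. Here the *field-line map* $T$ sends $\mathbb P$-almost every $\mathbf a$ to the endpoint, on $z=L$, of the forward line starting at $(\mathbf a,0)$.

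**Dependencies of the existing proof.** The original argument relies on four further inputs:

1. **Values on the plates.** It uses the pointwise jump of $E_z$ across a charged sheet, which requires some regularity of the densities.
2. **Termination of lines.** This is taken from Kolesov et al. (2025, Appendix A). That paper treats a single capacitor, while the chain has infinitely many plates.
3. **Transport.** This is taken from the main theorem of Manukhov et al. (2026).
4. **No branching.** Speaking of *the* line from $(\mathbf a,0)$ presupposes that there is only one.

Our proof avoids the first input and establishes the second and third together. The fourth is part of the definition of $T$, and we return to it in §3.2.

## 3 TRANSPORT FROM THE MIDDLE PLANE

### 3.1 Main Theorem

**Theorem 3.1 (Forward orientation).** *We have $E_z>0$ in $\Omega$. A forward line from $z=0$ therefore rises strictly in $\Omega$, and it never leaves $0\le z\le L$.*

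The field lines in $\Omega$ are thus the graphs of the solutions of a smooth ODE. We label each line by the point $\mathbf y$ where it meets the middle plane, and weight the labels by the flux:

$$\frac{d}{dz}X_z=\mathbf v(X_z,z),\quad \mathbf v=\frac{\mathbf E_x}{E_z},\quad X_{L/2}(\mathbf y)=\mathbf y,\qquad d\mu=\rho_{L/2}(\mathbf y)\,d\mathbf y. \tag{2}$$

**Theorem 3.2 (Transport).** *The measure $\mu$ is a probability measure. For $\mu$-almost every $\mathbf y$, the line $X_z(\mathbf y)$ exists for all $0<z<L$ and has endpoints $X_0(\mathbf y)$ and $X_L(\mathbf y)$. Moreover,*

$$(X_0)_\#\mu=\mathbb P,\qquad (X_z)_\#\mu=\rho_z\,d\mathbf x\quad(0<z<L),\qquad (X_L)_\#\mu=\mathbb Q. \tag{3}$$

*In particular, suppose that $\mathbb P$-almost every point starts at most one forward line, as the definition of $T$ presupposes. Then this line exists and ends on $z=L$ almost surely, $T$ is measurable, and $T_\#\mathbb P=\mathbb Q$.*

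Appendix A proves both theorems in full.

### 3.2 Well-Definedness of the Map

Equation (3) holds even when $T$ makes no sense. For example, if $\mathbb P$ is a point mass and $\mathbb Q$ is not, no map can transport one to the other, and the lines fan out from the atom.

C²FM is formulated for densities, and there the presupposition can be dropped. Call a line from $(\mathbf a,0)$ *transversal* if $\mathbf x(z)=\mathbf a+O(z)$ as $z\downarrow0$. This includes every curve that is tangent to a forward-pointing field at its initial point.

**Proposition 3.3 (No branching).** *If $\mathbb P$ has a density, then $\mathbb P$-almost every point starts exactly one transversal line. This line ends on $z=L$, and the resulting map satisfies $T_\#\mathbb P=\mathbb Q$. The non-transversal lines have $\mu$-measure zero.*

The proof is in Appendix B. Theorems 3.1 and 3.2 do not depend on it.

## 4 RELATION TO OTHER PROOFS

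The chain, the theorem, and the use of reflection and the minimum principle are due to Anonymous (2026). Our proof of Theorem 3.1 keeps these two tools. It replaces the jump relation by the observation that the nearest plate contributes a positive kernel. The same observation later identifies the laws of the endpoints.

Reading $E_z$ as a density and $\mathbf E_x/E_z$ as its velocity goes back to Xu et al. (2023). Shlenskii et al. (2026) develop it into a duality between forward-only IFM and flow matching. Their definition of an interaction field requires that lines connect the charges, which for the chain has to be proved. Lee Cheuk-Kit et al. (2026) prove a transport theorem for Coulomb fields with a smooth positive source and a target of codimension at least two. It does not cover plates, which have codimension one.

The closest precedent for our method is the existence proof for Bohmian trajectories by Teufel & Tumulka (2005); see also Ambrosio et al. (2008, Proposition 8.1.8). We borrow its scheme: bound the transported measure by the flux density, bound the expected variation of a path, and conclude by comparing masses. The weight $1/(1+\|\mathbf x\|)$ that we use is the familiar growth condition of DiPerna & Lions (1989); see also Ambrosio et al. (2015). We need it because our far-field bound $\|\mathbf x\|^{-D}$ just fails to be integrable. Our contribution is to run this scheme outward from the middle plane of the chain, so that nothing is required of the plate distributions beyond compact support.

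The uniqueness step in Appendix B follows the idea of Nagumo (1926).

## 5 DISCUSSION AND LIMITATIONS

Two properties of the chain drive the proof. Each capacitor is neutral, so no flux escapes sideways. The stack is symmetric about each plate, so the axial field near a plate is asymptotically that of the plate alone.

The statements about endpoints hold almost everywhere, as in the original theorem. Proposition 3.3 does not rule out additional lines that meet the source plate tangentially; it shows that they carry no flux. We do not treat the truncated chain or the training objectives of C²FM.

## REPRODUCIBILITY STATEMENT

Appendix A uses only textbook measure theory, smooth ODE theory and basic properties of harmonic functions. Appendix B also uses one classical theorem on boundary limits, which is stated there.

## A PROOF OF THE MAIN THEOREM

**Lemma A.1 (Far field and nearest plate).**

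*(a) Off the plates, the limit (1) exists and is harmonic and divergence-free. It is integrable on bounded sets, and $\|\mathbf E\|=O(\|\mathbf x\|^{-D})$ as $\|\mathbf x\|\to\infty$, uniformly in $z$.*

*(b) $E_z$ is odd about each of the planes $z=0$ and $z=L$. As $z\downarrow0$, locally uniformly in $\mathbf x$,*

$$\rho_z=k_z*\mathbb P+o(1),\qquad \rho_{L-z}=k_z*\mathbb Q+o(1). \tag{4}$$

*Proof.* (a) The field of one capacitor is

$$(\mathbf F_0+\mathbf F_1)(\widetilde{\mathbf x})=\iint\big[\mathbf K(\widetilde{\mathbf x}-(\mathbf p,0))-\mathbf K(\widetilde{\mathbf x}-(\mathbf q,L))\big]\,d\mathbb P(\mathbf p)\,d\mathbb Q(\mathbf q).$$

By compact support and the mean value theorem, it is $O(\|\widetilde{\mathbf x}\|^{-D-1})$ at infinity. The chain field is the sum of its translates by $(0,2nL)$, $n\in\mathbb Z$. On a bounded open set, all but finitely many of these are harmonic, divergence-free and $O(|n|^{-D-1})$. This gives the local claims. For large $\|\mathbf x\|$, comparison with an integral gives

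$$\|\mathbf E\|\le c\sum_{n}\big(\|\mathbf x\|^2+(z-2nL)^2\big)^{-\frac{D+1}{2}}=O(\|\mathbf x\|^{-D}).$$

(b) Let $i\in\{0,1\}$. Since $\mathbf F_j\to0$ as $|j|\to\infty$, we may drop one outermost plate from (1) and write

$$\mathbf E-\mathbf F_i=\lim_{C\to\infty}\sum_{j=1}^{2C}(\mathbf F_{i+j}+\mathbf F_{i-j}). \tag{5}$$

The plates $i\pm j$ are mirror images with the same charge. So the axial component of (5) is odd about $z=iL$, as is that of $\mathbf F_i$. By the proof of (a), the field (5) is continuous across this plane, so its axial component vanishes there. Finally, the axial components of $2\mathbf F_0$ and $2\mathbf F_1$ in $\Omega$ are $k_z*\mathbb P$ and $k_{L-z}*\mathbb Q$. ∎

Since $k_z$ is an approximate identity, (4) shows that for every $f\in C_c(\mathbb R^D)$,

$$\lim_{z\downarrow0}\int f\rho_z\,d\mathbf x=\int f\,d\mathbb P,\qquad \lim_{z\uparrow L}\int f\rho_z\,d\mathbf x=\int f\,d\mathbb Q. \tag{6}$$

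***Proof of Theorem 3.1.*** The function $\rho$ is harmonic in $\Omega$ and tends to zero at infinity. By (4), its lower limit at every boundary point is nonnegative. If $\rho\le0$ somewhere in $\Omega$, it therefore attains its minimum in $\Omega$. By the strong minimum principle it is then constant, hence zero, contradicting (6). So $E_z>0$ in $\Omega$.

A forward line thus rises and cannot return to $z=0$. It cannot rise above $z=L$ either, since oddness gives $E_z<0$ for $L<z<2L$. ∎

***Proof of Theorem 3.2.*** Let $I(\mathbf y)\subset(0,L)$ be the maximal interval of existence in (2), and let $U_z$ be the open set $\{\mathbf y:z\in I(\mathbf y)\}$.

**The flux inequality.** The equation $\operatorname{div}\mathbf E=0$ reads $\partial_z\rho+\nabla_{\mathbf x}\cdot(\rho\mathbf v)=0$. The Jacobian $J_z=\det\nabla_{\mathbf y}X_z$ satisfies $\partial_zJ_z=(\nabla_{\mathbf x}\cdot\mathbf v)(X_z,z)\,J_z$. Hence $\rho_z(X_z)J_z$ is constant in $z$, and equals $\rho_{L/2}(\mathbf y)$. The map $X_z$ is injective on $U_z$, so for every Borel $f\ge0$,

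$$\int_{U_z}f(X_z)\,d\mu=\int_{X_z(U_z)}f\rho_z\,d\mathbf x\le\int_{\mathbb R^D} f\rho_z\,d\mathbf x. \tag{7}$$

**Almost every line joins the plates.** Apply (7) to $f=\|\mathbf v(\cdot,z)\|/(1+\|\cdot\|)$ and integrate in $z$. Tonelli's theorem and Lemma A.1(a) give

$$\int\!\!\int_{I(\mathbf y)}\frac{\|\partial_zX_z\|}{1+\|X_z\|}\,dz\,d\mu(\mathbf y)\le\int_\Omega\frac{2\|\mathbf E_x\|}{1+\|\mathbf x\|}\,d\mathbf x\,dz<\infty.$$

So the inner integral is finite for $\mu$-almost every $\mathbf y$. It bounds the variation of $\log(1+\|X_z\|)$, so the line is bounded, and therefore $I(\mathbf y)=(0,L)$. Since the denominator is bounded, also $\int_0^L\|\partial_zX_z\|\,dz<\infty$. Hence the limits $X_0$ and $X_L$ exist.

**The laws of the endpoints.** Now apply (7) to $0\le f\in C_c(\mathbb R^D)$, and let $z$ tend to $0$ or to $L$. With Fatou's lemma and (6), we obtain

$$(X_0)_\#\mu\le\mathbb P,\qquad (X_z)_\#\mu\le\rho_z\,d\mathbf x,\qquad (X_L)_\#\mu\le\mathbb Q. \tag{8}$$

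It remains to compare masses. Between any two heights in $(0,L)$, the flux through the side of the cylinder $\|\mathbf x\|\le r$ is $O(r^{D-1}r^{-D})$, which tends to zero as $r\to\infty$. By the divergence theorem, all the $\rho_z$ have the same mass $m=\mu(\mathbb R^D)$. Taking $0\le f\le1$ with $f=1$ on $\operatorname{supp}\mathbb P$ in (6) gives $m\ge1$, while (8) gives $m\le1$. Each inequality in (8) therefore compares two probability measures, and must be an equality. This proves (3).

**The map.** Since $X_0$ has law $\mathbb P$, almost every line in (2) is the only one with its starting point. Thus $T\circ X_0=X_L$ almost surely, and

$$T_\#\mathbb P=(T\circ X_0)_\#\mu=(X_L)_\#\mu=\mathbb Q.$$

To see that $T$ is almost everywhere defined and measurable, use Lusin's theorem to exhaust the labels of these lines, up to a null set, by compact sets $Y_n$ on which $X_0$ and $X_L$ are continuous. The compact sets $X_0(Y_n)$ cover $\mathbb P$-almost every point. On each of them $T$ has the compact graph $(X_0,X_L)(Y_n)$, so it is continuous there. ∎

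## B PROOF THAT THE MAP IS WELL DEFINED

Let $\mathbb P$ have density $p$, and let $\Gamma_A(\mathbf a)=\{(\mathbf x,z):z>0,\ \|\mathbf x-\mathbf a\|\le Az\}$. The components of $2\mathbf F_0$ are the Poisson integral of $p$ and its conjugates. We use the classical theorem on their nontangential limits (Stein, 1961; Stein, 1970, Chapter VII):

> *If $p\in L^1(\mathbb R^D)$, then for Lebesgue-almost every $\mathbf a$, the field $\mathbf F_0$ has a finite limit as $z\downarrow0$ within every cone $\Gamma_A(\mathbf a)$. The axial component of this limit is $p(\mathbf a)/2$.*

The remainder (5) is continuous across $z=0$, with zero axial component there. So for $\mathbb P$-almost every $\mathbf a$, the field $\mathbf E$ has a limit $\mathbf e(\mathbf a)$ within every such cone, with $e_z=p(\mathbf a)/2>0$. Call these points *regular*.

***Proof of Proposition 3.3.***

**A regular point starts at most one transversal line.** Two such lines $\mathbf x_1,\mathbf x_2$ lie in a common cone $\Gamma_A(\mathbf a)$ for small $z$. The ball of radius $z/2$ about a point $(\mathbf x,z)$ of this cone lies in $\Gamma_{2A+1}(\mathbf a)$. The interior gradient estimate for the harmonic field $\mathbf E-\mathbf e(\mathbf a)$ on this ball gives $z\|\nabla\mathbf E\|\to0$ in $\Gamma_A(\mathbf a)$.

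Since $e_z>0$, it follows that $\|\nabla_{\mathbf x}\mathbf v\|\le1/(2z)$ in $\Gamma_A(\mathbf a)$ for small $z$. The horizontal sections of the cone are convex, so Gronwall's inequality gives, for $0<s<z$,

$$\|\mathbf x_1(z)-\mathbf x_2(z)\|\le\sqrt{z/s}\,\|\mathbf x_1(s)-\mathbf x_2(s)\|\le2A\sqrt{zs}.$$

Let $s\downarrow0$. The lines agree for small $z$, and hence throughout $\Omega$.

**Almost every line is transversal.** Fix $\varepsilon>0$. Choosing $A$ large and then $\delta\in(0,L)$ small, we can make the closed set

$$G=\{\mathbf a:\ \|\mathbf v\|\le A\text{ on }\Gamma_A(\mathbf a)\cap\{z\le\delta\}\}$$

satisfy $\mathbb P(G)>1-\varepsilon$. Indeed, every regular point with $\|\mathbf e_x\|/e_z<A$ belongs to $G$ once $\delta$ is small.

Since $\rho_s\to p$ almost everywhere, (3) and Fatou's lemma give

$$\liminf_{s\downarrow0}\mu\{X_s\in G\}=\liminf_{s\downarrow0}\int_G\rho_s\,d\mathbf x\ge\mathbb P(G)>1-\varepsilon.$$

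So with $\mu$-probability at least $1-\varepsilon$, we have $X_{1/n}\in G$ for infinitely many $n$.

Suppose $X_s\in G$ with $s<\delta$. For $s\le z\le\delta$, the line has slope at most $A$ as long as it stays in $\Gamma_A(X_s)$. Thus $\|X_z-X_s\|\le A(z-s)<Az$, and the line cannot leave this cone before height $\delta$. Letting $s=1/n\to0$ along those $n$ gives $\|X_z-X_0\|\le Az$ for $z\le\delta$. Since $\varepsilon$ was arbitrary, almost every line is transversal.

**Conclusion.** Almost every line in (2) is transversal and starts at a regular point, so it is the only transversal line from that point. The last step of the proof of Theorem 3.2 now applies unchanged. ∎
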